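# A Hammersley–Clifford Theorem for Positive Polygonal Fields

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Anyone who proposes a Markov model for spatial data needs to know which models there are. On a finite graph the answer dates from 1971. If every colouring has positive probability, the local and global Markov properties are equivalent, and they hold exactly when the log-probability is a sum over cliques; see Besag (1974), and Clifford (1990) for the original argument. Ripley and Kelly (1977) and Baddeley and Møller (1989) obtained corresponding results for point processes.

The theory of Markov mosaics has instead grown by construction. Arak (1982) found a Markov colouring of the plane with polygonal boundaries. Arak and Surgailis (1989) and Arak, Clifford and Surgailis (1993) found large families of them. These fields have since been studied as physical systems (Nicholls 2001; Schreiber 2005) and used as prior distributions (Paskin and Thrun 2005). Clifford (1990) sets the two theories side by side. For graphs he gives a characterisation. For mosaics he records the sufficient condition of Arak and Surgailis, that the log-density be additive, with three examples: boundary length, counts of turns and integrals of the colour. To my knowledge the class of all such models has not been determined.

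We determine it here under a positivity condition. The field must have a strictly positive density with respect to the polygonal colouring measure, except that certain kinds of vertex, such as crossings, may be forbidden. The number of colours is finite and arbitrary, and the density need only be measurable.

Section 2 concerns a bounded convex window. We show that the Markov property for small squares implies the global Markov property. So does the Markov property across horizontal and vertical lines alone. These properties hold exactly when the log-density is a sum of terms attached to single vertices, together with terms at the edge of the window. An inversion formula recovers the whole density from its values on colourings with at most two lines.

Section 3 concerns positive stationary fields in the whole plane which are Markov for discs. Every such field is a Gibbs field whose energy consists of an area term, a length term and a function of the shape of each vertex. Under isotropy there is one constant for each colour, one for each pair of colours, and a function of the angles and colours at a vertex. Thus Clifford's three examples exhaust the isotropic models, once counts of turns are widened to weighted counts of vertices.

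The proof uses the blackening operators of Hammersley and Clifford, which cannot be applied directly. Blackening a patch may cut a boundary line in two and so leave the sample space. Moreover the density is defined only almost everywhere, which rules out limits and lines in special position. Section 2.3 overcomes both difficulties. Lemma 4 is a coloured form of the cone decomposition of Varchenko (1987) and Lawrence (1991). The conclusions of Section 3 parallel the theorems on valuations of Hadwiger (1957) and McMullen (1983), which concern functions defined on all convex bodies or polytopes and subject to continuity conditions.

## 2. Markov Fields in a Bounded Window

### 2.1. Notation

Let $T$ be a bounded open convex set in the plane, and fix a leftmost point $t_0$ of $\bar T$. Let $C$ be a finite set of at least two colours, one of which is called black.

The letter $\ell$ denotes a finite set of lines. A statement holds for *almost every* $\ell$ if, for each $n$, it holds for almost all $n$-tuples under the invariant measure $dl$ on lines. By Fubini's theorem, for almost every $\ell$ it then holds for all subsets of $\ell$, and for $\ell\cup\ell'$ with almost every $\ell'$. We always assume general position. No two lines are parallel or meet on $\partial T$, no three are concurrent, and none is parallel to an axis, supports $T$ or contains $t_0$.

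A colouring $\chi$ is *carried* by $\ell$ if it is constant on each cell into which $\ell$ divides $T$. Values on the lines are ignored. It is *polygonal* if the part of each line across which the colour changes is empty or is a single interval, the *segment* of that line. The set of lines with a segment is $\langle\chi\rangle$.

For $w\in\bar T$, the *germ* $\chi_w$ is the colouring which is carried by the lines through $w$ and agrees with $\chi$ near $w$. If it needs two lines, $w$ is a *vertex*. A vertex is a *corner*, a *junction* or a *crossing* according as two, three or four boundaries leave it. Its *shape* is its germ up to translation.

We call a corner *safe* if one of its colours is black, and a junction *safe* if its undivided side is black. Throughout, we fix a measurable set of *permitted* shapes which contains all the safe ones. We may permit everything, or everything except crossings, as in Arak's two-colour field.

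Let $\Omega_T$ be the set of polygonal colourings whose vertices have permitted shapes. Let $\nu=\sum_n\lambda^n\,dl_1\cdots dl_n/n!$, taken over lines meeting $T$. This is a multiple of the law of a Poisson line process. The polygonal colouring measure is

$$\gamma_T(A)=\int\big|\{\chi\in A:\langle\chi\rangle=\ell\}\big|\,\nu(d\ell),\qquad A\subseteq\Omega_T .$$

A distribution $P$ on $\Omega_T$ is *positive* if it has a density $e^{-F}$ with respect to $\gamma_T$, where $F$ is real-valued and measurable.

A *region* is an open set $S$ such that $\partial S\cap T$ is a finite union of smooth arcs of finite length. Write $\chi^{\rm in}$ and $\chi^{\rm out}$ for the restrictions of $\chi$ to $T\cap S$ and $T-\bar S$. Write $\xi$ for its germs along $\partial S\cap T$, that is, the colours there and the lines of the segments which meet it. Condition $M(S)$ states that $\chi^{\rm in}$ and $\chi^{\rm out}$ are conditionally independent given $\xi$. We call $P$ *Markovian* if $M(S)$ holds for every region.

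A family of regions is *separating* if, for any two distinct points of $\bar T$, some member $S$ contains one of them while $\bar S$ omits the other. The squares of any fixed size are separating. So are the half-planes with horizontal or vertical boundaries.

An *entrance* of $\chi$ is a left end of a segment which lies on $\partial T$. The set $N(\chi)$ of *nodes* consists of the vertices, the entrances and $t_0$. At a vertex $w$, the *rear* angle lies between the two half-lines running to the left, and the *forward* angle is opposite to it. Let $b_w$ be the colour of the rear angle, and let $\chi_w',\chi_w''$ be the germs of $\chi$ on the two rear half-lines, close to $w$.

We use formal integer combinations of colourings, extend $F$ to them linearly, and identify a colour with the constant colouring. Put

$$D_w=\begin{cases}\chi_w&\text{if }w=t_0,\\ \chi_w-\chi_w(t_0)&\text{if }w\text{ is an entrance},\\ \chi_w-\chi_w'-\chi_w''+b_w&\text{if }w\text{ is a vertex}.\end{cases}\tag{2.1}$$

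In each case $D_w$ is determined by $\chi_w$. We can now state the results for a window.

**Theorem 1.** *A positive distribution which satisfies $M(S)$ for every $S$ in a separating family is Markovian.*

**Theorem 2.** *A positive distribution is Markovian if and only if, for some real measurable function $Q$ of germs,*

$$F(\chi)=\sum_{w\in N(\chi)}Q(\chi_w)\qquad\gamma_T\text{-almost everywhere}.\tag{2.2}$$

*The function $Q$ is then given almost everywhere by $Q(\chi_w)=F(D_w)$. In particular, $F$ is determined by its values on colourings with at most two lines.*

### 2.2. Conditional Distributions

The following factorisation underlies the work of Arak and Surgailis (1989). We include the argument because regions need not be convex.

Suppose that $\chi,\tilde\chi\in\Omega_T$ have the same $\xi$, and join $\chi^{\rm in}$ to $\tilde\chi^{\rm out}$. Every germ of the result at a point of $T$ is a germ of $\chi$ or of $\tilde\chi$. A line of $\xi$ has segments $I$ and $\tilde I$ in the two colourings, and these meet $\partial S\cap T$ in the same non-empty set. Each component of their symmetric difference therefore lies wholly inside or wholly outside $S$, so the line still carries a single interval after joining. Every other segment avoids $\partial S\cap T$. Hence the result belongs to $\Omega_T$, provided that the remaining inner and outer lines are distinct.

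Summing over all divisions of $\ell$ into three subsets turns $\nu$ into $\nu\times\nu\times\nu$. Taking these to be the lines of $\xi$, the inner lines and the outer lines, we obtain

$$\gamma_T(d\chi)=\sigma(d\xi)\,\gamma_S(d\chi^{\rm in}\mid\xi)\,\gamma_S'(d\chi^{\rm out}\mid\xi).\tag{2.3}$$

Here $\gamma_S(\cdot\mid\xi)$ counts the inner colourings compatible with $\xi$ which have a given set of additional lines, and integrates that set against $\nu$. The other two factors are defined similarly. All three are $\sigma$-finite.

**Lemma 1.** *A positive distribution satisfies $M(S)$ if and only if*

$$F=F_1(\xi,\chi^{\rm in})+F_2(\xi,\chi^{\rm out})$$

*almost everywhere, for some measurable $F_1,F_2$. The conditional density of $\chi^{\rm in}$ is then proportional to $e^{-F_1}$. Moreover, for almost every $\ell$,*

$$F(\chi_{00})-F(\chi_{10})-F(\chi_{01})+F(\chi_{11})=0\tag{2.4}$$

*whenever the $\chi_{ij}\in\Omega_T$ are carried by $\ell$ and have the same $\xi$, with $\chi_{ij}^{\rm in}$ depending only on $i$ and $\chi_{ij}^{\rm out}$ only on $j$.*

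**Proof:** By (2.3), the first two assertions are the usual criterion for independence in terms of a density on a product space. For almost every $\ell$, no colouring carried by $\ell$ lies in the exceptional null set. This gives (2.4). □

### 2.3. Blackening by Screens

For a closed polygonal set $Y$, let $B_Y\chi$ be $\chi$ with $Y$ painted black. Since $B_XB_Y=B_{X\cup Y}$, the integer combinations of these operators form a commutative ring. We first construct sets whose operators preserve $\Omega_T$.

**Lemma 2.** *Given $\ell$ and $0<\delta<1$, there are four finite increasing sequences of closed sets, called left, right, lower and upper screens, whose boundaries in $\bar T$ lie on a finite set of lines $\ell'$, such that the following hold.*

(a) *Each sequence starts with $\emptyset$ and ends by covering $\bar T$. Consecutive members differ, within $\bar T$, on a set of diameter less than $\delta$.*

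(b) *For every real $a$, some left screen lies in $\{x\le a\}$ and covers $\bar T\cap\{x\le a-\delta\}$. The corresponding statements hold in the other three directions.*

(c) *If $Y$ is a union of screens and $\chi\in\Omega_T$ is carried by $\ell$, then $B_Y\chi\in\Omega_T$.*

*The lines $\ell'$ may be chosen anywhere, in general position, in a non-empty open set of tuples.*

**Proof:** Take $0<\varepsilon<1$ smaller than $|dx/dy|$ on every line of $\ell$, and take $0<h<\varepsilon\delta/20$. For each point $p$ of the lattice $h\mathbb Z^2$ within distance 1 of $T$, form the wedge

$$W_p=\{x\le x_p-\varepsilon|y-y_p|\}.$$

List the wedges in order of non-decreasing $x_p$. The $k$th left screen is the union of the first $k$.

Each $t\in\bar T$ lies, with a horizontal margin of at least $h$, in a wedge for which $x_p<x_t+3h$. If $t\in W_p$ and $|t-p|\ge\delta/3$, then $x_p\ge x_t+\varepsilon\delta/6>x_t+3h$, so an earlier wedge already covers $t$. This gives (a). The wedges with $x_p\le a-h$ give (b). The other three sequences are constructed in the same way.

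These properties survive small changes in the positions and slopes of the polygonal arcs bounding the wedges. First move the arcs so that they meet one another, and the lines of $\ell$, only transversally, two at a time and away from their bends. Then insert extra, very slight bends until no side of an arc contains more than one such intersection. Consecutive sides are now non-parallel, so the lines $\ell'$ of all the sides can be varied independently in small neighbourhoods.

It remains to prove (c). By the choice of $\varepsilon$, each wedge removes an initial or final interval from each chord of $\ell$. A line of $\ell$ therefore retains at most one interval. A side of an arc is divided into at most two adjacent pieces, along each of which the colours on its two sides are constant. Hence a line of $\ell'$ also carries at most one interval.

A new vertex at a bend is a corner with black on one side. A new vertex at an intersection has a black half-plane in its germ. In both cases it is safe. □

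For colourings $\chi_i$, we write $\sum n_i\chi_i\equiv0$ if their germs cancel at every point, that is, if $\sum n_i(\chi_i)_w=0$ formally for all $w\in\bar T$. Blackening preserves this relation.

**Lemma 3.** *Suppose that (2.4) holds for each region in a separating family. For almost every $\ell$ there is an integer combination $J$ of blackening operators which acts as follows on colourings carried by $\ell$ with permitted vertices, whether polygonal or not.*

(i) *$J\chi\equiv\chi$, and every term of $J\chi$ belongs to $\Omega_T$.*

(ii) *If $\sum n_i\chi_i\equiv0$, then $\sum n_iJ\chi_i=0$ formally.*

(iii) *If $\chi\in\Omega_T$, then $F(J\chi)=F(\chi)$.*

*Consequently, for members of $\Omega_T$ carried by $\ell$,*

$$\sum n_i\chi_i\equiv0\quad\Longrightarrow\quad\sum n_iF(\chi_i)=0.\tag{2.5}$$

**Proof:** By Lindelöf's theorem we may take the family to be countable. Each $w\in\bar T$ has a neighbourhood in which every colouring carried by $\ell$ agrees with its germ at $w$. By compactness, choose $0<\rho<1$ so that the part of $\bar T$ in any square of side $4\rho$ lies in one such neighbourhood.

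The pairs of points of $\bar T$ at distance at least $\rho$ also form a compact set. We can therefore choose $\delta<\rho$ with the following property. If two subsets of $\bar T$ have diameter at most $\delta$ and are at least $\rho$ apart, some $S$ in the family contains one while $\bar S$ avoids the other. Take screens as in Lemma 2. For almost every $\ell$, almost every choice of $\ell'$ makes (2.4) valid on $\ell\cup\ell'$ for the whole family.

Let $L\subseteq\{x\le a\}$ be a left screen, $R\subseteq\{x\ge a+\rho\}$ a right screen and $Y$ any union of screens. We claim that

$$F\big((1-B_L)(1-B_R)B_Y\chi\big)=0\tag{2.6}$$

for $\chi\in\Omega_T$ carried by $\ell$. Expand $1-B_L$ and $1-B_R$ as telescoping sums over consecutive screens. Each product of two increments gives four colourings, all in $\Omega_T$ by Lemma 2(c). They differ by changes within two closed sets of diameter less than $\delta$ which are at least $\rho$ apart. Thus (2.4) applies to each product, proving (2.6). The same holds for lower and upper screens.

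Let $\mathcal I$ be the ideal generated by all these products $(1-B_L)(1-B_R)$, horizontal and vertical, in the ring generated by the screen operators. If $A\in\mathcal I$, then $F(A\chi)=0$ for $\chi\in\Omega_T$. Also $A\chi\equiv0$ for every $\chi$, because $L$ and $R$ are disjoint closed sets.

Let $L_p$ and $R_p$ be the screens given by Lemma 2(b) for $a=p\rho$. Summing over a sufficiently long range of integers, put

$$J_x=\sum_p(B_{L_p}-B_{L_{p+1}})B_{R_{p+2}}.$$

Since $\sum_p(B_{L_p}-B_{L_{p+1}})=1-B_T$, where $B_T$ blackens everything,

$$1-B_T-J_x=\sum_p\big[(1-B_{L_{p+1}})-(1-B_{L_p})\big](1-B_{R_{p+2}})\in\mathcal I .$$

Define $J_y$ similarly and put $J=B_T+J_xJ_y$. As $(1-B_T)^2=1-B_T$, we have $1-J\in\mathcal I$. This proves (iii) and the first part of (i).

Each operator $B_Y$ occurring in $J$ blackens everything outside a square of side $2\rho+2\delta<4\rho$. There is therefore a point $w$, depending only on $Y$, such that $B_Y\chi=B_Y\chi_w$ for all $\chi$ carried by $\ell$. This proves (ii). Since $\chi_w\in\Omega_T$, it also completes (i). Finally, (2.5) follows from (ii) and (iii). □

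### 2.4. Proofs of Theorems 1 and 2

**Lemma 4.** *Every colouring carried by a finite set of lines satisfies*

$$\chi\equiv\sum_{w\in N(\chi)}D_w .$$

**Proof:** Let $w$ be a vertex. Consider the open half-plane, bounded by either line of $w$, which contains the rear angle. There $\chi_w$ agrees with one of $\chi_w',\chi_w''$, and the other agrees with $b_w$. Hence the germs of $D_w$ cancel outside the closed forward angle. In particular they cancel at $t_0$ and at the left ends of the two chords.

It follows from this and (2.1) that, for a node $w$ of any kind, all nodes of the terms of $D_w$ cancel except $w$ itself. So all nodes cancel in $E=\chi-\sum D_w$.

Fix a line and an ordered pair of distinct colours. Moving along the line from left to right, count with multiplicity the terms of $E$ which show that pair across it. The count starts at zero, because entrances cancel. A term changes its pair only at one of its vertices, in a way determined by the germ there. Since vertices cancel, the count remains zero.

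Next count the terms which have a given colour in a cell. This count is zero in the cell at $t_0$. By the preceding paragraph it does not change across a line, so it is zero in every cell.

Now take any point of $\bar T$. The two-line germs there cancel. Removing their contribution from the first count, taken nearby, shows that the one-line germs cancel. Removing both contributions from the second count shows that the constant germs cancel. □

**Proof of Theorems 1 and 2:** Suppose that $M(S)$ holds on a separating family. By Lemmas 1, 3 and 4, $F(\chi)=\sum_wF(D_w)$ almost everywhere. This is (2.2).

Suppose conversely that (2.2) holds, and let $S$ be any region. Assign each vertex to the side of $\partial S$ on which it lies. Almost every line meets $\partial S\cap T$ in finitely many points, so each entrance can be assigned to the side on which its segment begins. The colour at $t_0$ is a function of $(\xi,\chi^{\rm in})$ or of $(\xi,\chi^{\rm out})$. Thus $F$ splits as in Lemma 1, and $M(S)$ holds.

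Finally, applying (2.2) to $D_w$ gives $F(D_w)=Q(\chi_w)$, since its other nodes cancel. □

Neither hypothesis of Theorem 1 can simply be dropped. Suppose that a family fails to separate $s,t\in T$. Double a positive Markov density whenever $s$ and $t$ are both black, and renormalise. The result satisfies $M(S)$ throughout the family, but not for a small square about $s$.

As on graphs (Moussouris 1974), positivity also matters. Let the colouring have a single random chord, of length at least $d$. Then $M(S)$ holds for all squares of diameter less than $d$, since $\xi$ determines the inside. It fails for a half-plane if the chord can lie on either side of a black boundary.

## 3. Stationary Mosaics

### 3.1. Area, Length and Angles

A random colouring of the whole plane is *positive* if its restriction to every open disc $T$ has a positive distribution on $\Omega_T$. It is *Markov for discs* if, for every disc $S$, the inside and the whole outside are conditionally independent given $\xi$. Regions are now bounded, with boundaries made of finitely many smooth arcs of finite length. Theorem 2 does not apply directly, because the restriction to $T$ need not satisfy $M(S)$ when $S$ reaches $\partial T$.

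The vertices divide the segments into *edges*. A directed edge has a *type* $(\theta,c,c')$, consisting of its direction and the colours on its left and right. Reversal changes the type to $(\theta+\pi,c',c)$. A function of types is *even* if reversal preserves it and *odd* if reversal changes its sign. We write $\tau_v$ for the shape of a vertex $v$.

**Theorem 3.** *Let a random colouring of the plane be stationary, positive and Markov for discs. There are constants $\alpha_c$, an even measurable function $\beta$ of types and a measurable function $\phi$ of permitted shapes with the following property. For every bounded region $S$, the conditional distribution of the inside, given $\xi$ and the outside, has density proportional to $e^{-H_S}$ with respect to $\gamma_S(\cdot\mid\xi)$, where*

$$H_S(\chi)=\sum_c\alpha_c\,{\rm area}(S\cap\{\chi=c\})+\sum_{e}\beta(e)\,{\rm length}(e\cap S)+\sum_{v\in S}\phi(\tau_v).\tag{3.1}$$

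**Theorem 4.** *If, in addition, the field and the set of permitted shapes are invariant under rotations, then $\beta$ can be taken to depend only on the unordered pair of colours, and $\phi$ can be taken to be invariant under rotations.*

Conversely, a field with these conditional distributions is Markov for every bounded region, since they depend on the outside only through $\xi$.

### 3.2. Islands

An *island* is a colouring of the plane which is carried by finitely many lines, has only permitted vertices and is black outside a bounded set. It need not be polygonal.

Let $e^{-F_T}$ be the density of the field in a disc $T$. For a polygonal island whose non-black part has closure in $T$, put

$$F(\chi)=F_T(\chi)-F_T({\rm black}).$$

Take a disc $S$ containing that closure, with $\bar S\subset T$. By Lemma 1, $e^{-F(\chi)}$ is the ratio of two values of the conditional density in $S$ given a black boundary. So $F$ does not depend on $T$, up to null sets. It is invariant almost everywhere under each rigid motion which preserves the law of the field, and it satisfies (2.4) for every disc.

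**Lemma 5.** *The function $F$ has a measurable extension to all islands which satisfies (2.5) for almost every $\ell$. The extension is unique up to null sets, and so has the same invariance properties.*

**Proof:** The proof of Lemma 3 uses (2.4) only for blackenings of the given colourings, and a blackened island is an island. Hence (2.5) holds for polygonal islands.

By Lemma 3(i), any island $\chi$ is equivalent to a combination $\sum n_i\chi_i$ of polygonal islands, for auxiliary lines $\ell'$ in a set of positive measure. Two such expressions, with auxiliary lines $\ell'$ and $\ell''$, give the same value of $\sum n_iF(\chi_i)$ almost everywhere. This is (2.5) applied to all the lines together. By Fubini's theorem the value is almost everywhere a measurable function of $\chi$ alone, and it is the only possible choice for $F(\chi)$. Lemma 3(ii) then gives (2.5) for all islands. □

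Let $m$ be a line and $v$ a vertex germ situated off $m$. Define $D_v$ as in (2.1), with the forward angle pointing towards $m$. The line $m$ cuts a closed triangle $\Delta$ from this angle. Take a triangle $K\supset\Delta$ which has one side on $m$ and its other sides clear of $\Delta$. Blacken the four terms of $D_v$ outside $K$, and call the result $D(v,m)$.

This is a combination of islands, since the new vertices are safe. Its germs cancel outside $\Delta$, and on $\Delta$ they do not depend on $K$. By Lemma 5, $U(v,m)=F(D(v,m))$ is well defined almost everywhere.

If an island $\chi$ lies on one side of $m$, apply Lemma 4 in a large disc and blacken outside a sufficiently large $K$. This gives $\chi-{\rm black}\equiv\sum_vD(v,m)$. Therefore, almost everywhere,

$$F(\chi)=\sum_vU(v,m).\tag{3.2}$$

We shall also need the uncancelled vertices of $D(v,m)$. For an edge $e$ leaving $v$, extend its line and its two colours as far as $m$, and blacken the far side of $m$. Call the resulting vertex $v(e,m)$. For any function $G$ of vertex germs, the sum of $G$ over the vertices of $D(v,m)$, with multiplicities, is

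$$G(v)+\sum_{e\text{ leaving }v}\pm\,G\big(v(e,m)\big),\tag{3.3}$$

where the sign is positive if $e$ points towards $m$ and negative otherwise.

**Lemma 6.** *Let $s$ be the distance from $v$ to $m$. Almost everywhere, $U(v,m)$ is a polynomial in $s$ of degree at most two. Its coefficients are measurable functions of $\tau_v$ and of the direction of the perpendicular from $v$ to $m$.*

**Proof:** Fix a typical shape and direction. The three lines are specified by their offsets $p_1,p_2,p_3$, which can be scaled so that $s=p_1+p_2+p_3$. Translations act transitively on the level sets of $s$. By stationarity and Fubini's theorem, $U=r(s)$ almost everywhere, for a measurable function $r$ on $(0,\infty)$.

Apply (3.2), with a further line $m_0$ clear of $K$, to the terms of $D(v,m)$. By (3.3), $U(v,m)$ is a sum of functions each involving only two of $p_1,p_2,p_3$. Its mixed third difference therefore vanishes. Since $m_0$ may be arbitrarily distant,

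$$\sum_{X\subseteq\{1,2,3\}}(-1)^{|X|}\,r\Big(s+\sum_{i\in X}h_i\Big)=0\tag{3.4}$$

for almost all positive $s,h_1,h_2,h_3$.

This is Fréchet's equation, and a standard argument solves it. Given $n$, choose $M$ so that $\{t<n+3:|r(t)|>M\}$ has measure less than $1/8$. Let the $h_i$ be independent and uniform on $(0,1)$. Each of the seven arguments in (3.4) other than $s$ has density at most one. For $s<n$, with positive probability all seven values of $|r|$ are at most $M$. Hence $|r|\le7M$ almost everywhere on $(0,n)$.

We may now regard $r$ as a distribution, and (3.4) gives $r'''=0$. The coefficients are integrals of $r$ against fixed test functions, so they are measurable. □

For an odd function $g$ of types, let ${\rm div}\,g(\tau)$ be the sum of $g$ over the edges leaving a vertex of shape $\tau$. The sum of ${\rm div}\,g$ over the vertices of any island is zero. We denote black by $0$.

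**Lemma 7.** *If $g$ is odd and measurable, and ${\rm div}\,g=0$ for almost every safe shape, then $g(\theta,c,c')=\alpha_c-\alpha_{c'}$ almost everywhere, for constants $\alpha_c$ with $\alpha_0=0$.*

**Proof:** The safe corners give $g(\theta,c,0)+g(\theta',0,c)=0$ for almost all $\theta,\theta'$. The two terms are therefore constants, $\alpha_c$ and $-\alpha_c$. A safe junction whose stem has type $(\theta,c,c')$ then gives $g(\theta,c,c')-\alpha_c+\alpha_{c'}=0$. □

### 3.3. Proof of Theorem 3

Fix a typical direction for $m$, and choose coordinates in which $m$ is the line $x=a$, lying to the right of the island. By (3.2) and Lemma 6 there are measurable functions $a_2,a_1,\phi$ of shapes such that, for almost every island,

$$F(\chi)=\sum_v\big\{a_2(\tau_v)(x_v-a)^2+a_1(\tau_v)(x_v-a)+\phi(\tau_v)\big\}\tag{3.5}$$

for almost all large $a$. The right-hand side is a polynomial in $a$, so (3.5) holds for all $a$. Differentiating at $a=0$ shows that

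$$G(v)=2a_2(\tau_v)x_v+a_1(\tau_v)$$

sums to zero over almost every island. Hence (3.3) vanishes for this $G$, almost everywhere.

Use (3.3) with a fixed typical line $m'$ in place of $m$, and let $v$ range over one side of $m'$. Write the line of an edge $e$ as $y=\sigma_ex+b_e$. The shape of $v(e,m')$ depends only on the type of $e$, and for a given type its abscissa is an affine function of $b_e$. Reversing $e$ changes only the sign in (3.3). There are therefore odd measurable functions $\kappa,\kappa_0$ of types such that

$$2a_2(\tau_v)x_v+a_1(\tau_v)=\sum_{e\text{ leaving }v}\{\kappa(e)b_e+\kappa_0(e)\}.$$

Substitute $b_e=y_v-\sigma_ex_v$ and compare the coefficients of $y_v$, $x_v$ and $1$. For almost every shape,

$${\rm div}\,\kappa=0,\qquad a_2=-\tfrac12\,{\rm div}(\kappa\sigma),\qquad a_1={\rm div}\,\kappa_0 .$$

By Lemma 7, $\kappa(\theta,c,c')=\alpha_c-\alpha_{c'}$. Give each edge an arbitrary direction, from $u$ to $v$ say. By Green's formula,

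$$\sum_va_2(\tau_v)x_v^2=\sum_e\kappa(e)\sigma_e\frac{x_v^2-x_u^2}{2}=\sum_e\kappa(e)\int_ex\,dy=\sum_{c\ne0}\alpha_c\,{\rm area}\{\chi=c\}.$$

Similarly,

$$\sum_va_1(\tau_v)x_v=\sum_e\kappa_0(e)(x_u-x_v)=\sum_e\beta(e)\,{\rm length}(e),$$

where $\beta=-\kappa_0\cos\theta$ is even. Putting $a=0$ in (3.5), we find that for almost every island

$$F(\chi)=\sum_{c\neq0}\alpha_c\,{\rm area}\{\chi=c\}+\sum_e\beta(e)\,{\rm length}(e)+\sum_v\phi(\tau_v).\tag{3.6}$$

It remains to pass to general boundary conditions. Given $S$, take discs with $\bar S\subset S'$ and $\bar S'\subset T$. Let $\chi,\tilde\chi\in\Omega_T$ be carried by a typical $\ell$, and let them have the same boundary data and the same outside for $S$.

Choose a convex polygon $K\subset T$ with $\bar S'$ in its interior, each of whose sides meets at most one line of $\ell$. A fine polygon inscribed in a typical circle will do, and its sides may be varied in an open set. Blackening outside $K$ turns $\chi$ and $\tilde\chi$ into polygonal islands $\chi^K$ and $\tilde\chi^K$. By (2.4) for the disc $S'$, and then (3.6),

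$$F_T(\chi)-F_T(\tilde\chi)=F(\chi^K)-F(\tilde\chi^K)=H_S(\chi)-H_S(\tilde\chi).$$

Thus $F_T-H_S$ is almost everywhere a function of $(\xi,\chi^{\rm out})$. Lemma 1 gives the required conditional distribution when the outside is observed within $T$. This distribution does not depend on $T$, and the theorem follows on letting $T$ increase to the plane. □

### 3.4. Proof of Theorem 4

The last step above used only (3.6). It is therefore enough to modify $\beta$ and $\phi$ without changing that formula. Under dilation, the three sums in (3.6) are homogeneous of degrees two, one and zero. Since $F$ is invariant under rotations, each sum is separately invariant, almost everywhere.

*(i) The length term.* Put $b(\theta)=\beta(\theta,c,0)$. A triangle of colour $c$, with side lengths $l_i$ and anticlockwise directions $\theta_i$, gives

$$\sum_il_i\,b(\theta_i)=\sum_il_i\,b(\theta_i+\omega)$$

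for almost every rotation $\omega$. Fix $\theta_1$. Let $\omega$ be uniform on the circle and, independently, let $\theta_2,\theta_3$ be uniform near their equilateral values. Then $b(\theta_1)$ is a combination, with bounded coefficients, of five values of $b$ at points with bounded densities. As in Lemma 6, $b$ is essentially bounded.

For two non-black colours, take a nearly equilateral triangle divided between $c$ and $c'$ by a line passing near its centre. Invariance now shows that $\beta(\theta+\omega,c,c')-\beta(\theta,c,c')$ is essentially bounded. Hence $\beta$ is essentially bounded for every pair of colours, and we may replace it by its average over rotations.

*(ii) The vertex term.* Here $\phi$ need not be integrable, and we use the vanishing of the second measurable cohomology group of the circle with real coefficients (Austin and Moore 2013). For a function of two angles, put

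$$df(\theta_1,\theta_2,\theta_3)=f(\theta_2,\theta_3)-f(\theta_1,\theta_3)+f(\theta_1,\theta_2).$$

The form we need is this: if $f$ is real and measurable and $df$ is almost everywhere invariant under simultaneous rotation, then $df=d\psi$ almost everywhere for some measurable, rotation-invariant $\psi$. Fixing a typical first argument then shows that

$$f(\theta_1,\theta_2)-\psi(\theta_1,\theta_2)=h(\theta_2)-h(\theta_1)\tag{3.7}$$

almost everywhere, for some measurable $h$.

Let a superscript $\omega$ denote composition with rotation through $\omega$. The function $\phi^\omega-\phi$ sums to zero over almost every island. By (3.3), with a fixed typical line,

$$\phi^\omega-\phi={\rm div}\,g_\omega,\tag{3.8}$$

where $g_\omega$ is odd and is jointly measurable in $\omega$ and the type. We are free to replace $\phi$ by $\phi-{\rm div}\,h$ for any odd $h$. This preserves (3.6) and replaces $g_\omega$ by $g_\omega-h^\omega+h$.

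Let $f_c(\theta_1,\theta_2)$ be the value of $\phi$ at a corner where a boundary, with $c$ on its left and black on its right, turns from direction $\theta_1$ to $\theta_2$. By (3.8),

$$f_c(\theta_1+\omega,\theta_2+\omega)-f_c(\theta_1,\theta_2)=g_\omega(\theta_2,c,0)-g_\omega(\theta_1,c,0).$$

So $df_c$ is invariant. Define $h(\cdot,c,0)$ by (3.7), extend it oddly, and set it to zero on the other types. After subtracting ${\rm div}\,h$ from $\phi$, every $f_c$ is invariant.

It follows that $g_\omega(\cdot,c,0)$ is a constant $k_c(\omega)$. Put $k_0=0$. Subtracting $k_c(\omega)-k_{c'}(\omega)$ from $g_\omega(\theta,c,c')$ does not affect (3.8), so we may suppose that $g_\omega$ vanishes on all edges bordering black.

Now let $j(\theta,\eta)$ be the value of $\phi$ at the safe junction whose stem has type $(\theta,c,c')$ and makes an angle $\eta$ with the undivided side. By (3.8),

$$j(\theta+\omega,\eta)-j(\theta,\eta)=g_\omega(\theta,c,c').$$

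Fix a typical $\eta$. Define a new $h$ by $h(\theta,c,c')=j(\theta,\eta)$ for one ordering of each pair of non-black colours, extending it oddly and setting it to zero on edges bordering black. Then $g_\omega=h^\omega-h$. Thus $\phi-{\rm div}\,h$ agrees almost everywhere with a rotation-invariant function. □

### 3.5. Statistical Applications

Take two colours and forbid crossings. By Theorem 4, every positive, stationary, isotropic field which is Markov for discs has energy

$$\alpha\cdot(\text{white area})+\beta\cdot(\text{boundary length})+\sum_{\text{corners}}\phi(\text{white angle}).$$

Specifying its conditional distributions thus amounts to choosing two numbers and one function of an angle. More generally, fix the permitted shapes and condition on $\xi$. The areas, the lengths of edge of each type and the list of vertex shapes are then sufficient statistics for the whole class of fields in Theorem 3.

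Theorem 2 also settles conjugacy in a window. A strictly positive likelihood takes a positive Markov prior to a Markov posterior if and only if its logarithm has the form (2.2).

Finally, one may ask which functions $Q$ give a finite normalising constant. When crossings are forbidden, it is enough that $Q$ be bounded below. To see this, prolong one segment at each corner in turn until it meets another segment or $\partial T$. A colouring with $n$ lines becomes a colouring of the $n+1$ cells of a T-tessellation on those lines. Kahn (2015) proved that the number of such tessellations is $o((an)^n)$ for every $a>0$, uniformly in the lines. The original colouring has at most $2n+1$ nodes, so the integral of $e^{-F}$ converges for every $\lambda$ and every number of colours.

The corresponding question for the whole plane, namely which triples $(\alpha,\beta,\phi)$ belong to some stationary field, is not answered here. Examples are given by Arak and Surgailis (1989) and Schreiber (2005).
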